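# Learning-Augmented Integer Programs with Near-Optimal Loss on Every Interaction Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider maximizing a Boolean polynomial given a predicted assignment with $\varepsilon$ wrong coordinates. He, Xue, Li and Zhou showed that a loss linear in $\varepsilon$ is achievable, and that it is unavoidable on suitably built instances. We ask what loss is achievable on a *given* interaction graph. The answer depends only on its small subgraphs. Let $\tau_k(s)$ be the largest number of vertex deletions needed to bring an $s$-vertex subgraph down to treewidth $k$. If one flip changes the objective by at most $\lambda$, our deterministic algorithm loses at most $(1+\eta)\lambda\,\tau_k(3\varepsilon)$ in time $\exp(O(k\log^6 n/\eta))$. Conversely, if SAT requires circuits of size $2^{N^{\Omega(1)}}$, then $\tau$ determines the loss achievable in quasi-polynomial time on every graph, up to polylogarithmic factors. On random regular graphs we obtain the exact order: for $n^{\delta}\le\varepsilon\le n^{1-\delta}$, the optimal polynomial-time loss is $\Theta(\lambda\varepsilon/\log n)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

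## 1 Introduction

Problems such as MAX-CUT and MAX-SAT are hard to approximate, but a model trained on earlier instances may predict most of an optimal solution. A learning-augmented algorithm has to make use of such a prediction without knowing which coordinates are wrong.

We study this task for integer programs of the form

$$\max\ p(x)\qquad\text{s.t.}\quad x\in\{0,1\}^n,$$

where $p$ is a multilinear polynomial. The algorithm receives a prediction $\hat x$ at Hamming distance $\varepsilon$ from an optimal assignment $x^*$. Its *loss* is $\mathrm{OPT}-p(z)$, where $z$ is its output.

He et al. (2026) introduced LEAP, which linearizes $p$ around $\hat x$ and rounds a linear program. They bound its loss by an error footprint. For MAX-CUT and MAX-SAT with bounded clause length, this gives loss $O(\mathrm{dgn}\cdot\varepsilon)$, where $\mathrm{dgn}$ is the degeneracy of the instance. They also prove that improving this order is NP-hard.

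Their reduction builds its own graphs, so it does not tell us what is possible on any other graph. For example, the degeneracy bound is $\Theta(\varepsilon)$ both on a binary tree and on a random cubic graph. On the tree, dynamic programming loses nothing. The random graph is an expander with linear treewidth, and one might expect the linear bound to be tight there. We show that it is not.

This leaves two questions.

1. *Which property of the interaction graph allows prediction errors to be repaired?*
2. *Is that property also necessary, graph by graph?*

### 1.1 Framework and Main Results

We say that $p$ is *supported on* a graph $G$ if any two variables that share a monomial are adjacent in $G$. It is *$\lambda$-Lipschitz* if flipping one variable changes its value by at most $\lambda$. For MAX-CUT one may take $\lambda$ to be the maximum degree, and for MAX-SAT the maximum number of occurrences of a variable.

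The *deletion profile* $\tau_k(s)$ is the least $b$ such that every subgraph of $G$ on at most $s$ vertices has treewidth at most $k$ after at most $b$ vertex deletions.

To see why it matters, suppose we were told the set $S$ of wrong coordinates and an optimal deletion set for $G[S]$. We could keep the predicted values on the deletion set, optimize over the rest of $S$, and lose at most $\lambda\tau_k(\varepsilon)$. For Q1, we nearly match this bound without being told either set. Our algorithm, THAW, has three steps.

1. **Cover.** Build a short list of vertex sets, each of which leaves small treewidth when deleted. Every possible error set meets them lightly on average.
2. **Search.** Use the list to optimize over a large family of local moves, while charging a penalty for distance from $\hat x$.
3. **Release.** Lower the penalty slowly, and return the best assignment seen.

**Theorem 1 (Informal version of Theorem 10).** *On every graph, THAW runs in time $\exp(O(k\log^6n/\eta))$ and returns $z$ with*
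$$p(z)\ge \mathrm{OPT}-(1+\eta)\,\lambda\,\tau_k(3\varepsilon).$$

Subgraphs on more than $3\varepsilon$ vertices play no role in this bound. For Q2, we show that no other feature of the graph helps substantially.

**Theorem 2 (Informal version of Theorem 15).** *Suppose that SAT requires circuits of size $2^{N^{\Omega(1)}}$. On any sequence of graphs, loss $\lambda\Lambda\operatorname{polylog}n$ is achievable in quasi-polynomial time if and only if $\tau_k(\varepsilon)\le\Lambda\operatorname{polylog}n$ for some $k\le\operatorname{polylog}n$.*

The case $\Lambda=0$ says when $\varepsilon$ errors can be repaired exactly. On random regular graphs, the algorithm runs in polynomial time and the bounds match up to a constant.

**Theorem 3 (Informal version of Theorem 12).** *On a random regular graph of fixed degree at least three, loss $O(\lambda\varepsilon/\log(2n/\varepsilon))$ is achievable in polynomial time. This holds even if the objective and the errors are chosen after the graph is drawn. For $n^\delta\le\varepsilon\le n^{1-\delta}$, this order is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

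### 1.2 Our Contributions

1. *A guarantee determined by small subinstances.* We bound the loss by the deletion profile, with leading constant $1+\eta$, for polynomials of any degree on any graph.
2. *The optimal order on random regular graphs.* We improve the linear bound by a factor of order $\log n$ and show that no further improvement is possible in the stated range.
3. *Optimality on every graph.* We prove a lower bound that holds for each graph separately and matches the guarantee up to polylogarithmic factors.

### 1.3 Roadmap

Section 2 reviews earlier work and credits the tools we use. Section 3 develops THAW. Section 4 treats random regular graphs and proves the lower bounds. Section 5 lists what remains open. The appendix proves the covering step and an embedding lemma.

## 2 Related Work

**Optimization with Predictions.** Bampis et al. (2024) added predictions to the scheme of Arora et al. (1999) for dense instances. Cohen-Addad et al. (2024) treat MAX-CUT with randomly corrupted labels. We use the model of He et al. (2026), in which the errors are arbitrary, and theirs is the closest earlier result. Parameterized local search looks for exact improvements near a given assignment, in time exponential in the distance (Szeider, 2011; Anand et al., 2025). Our running time does not depend on $\varepsilon$.

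**Deletion to Small Treewidth.** The method of Baker (1994) deletes a sparse set and solves the remainder exactly. Dvořák (2021) uses covers of this kind in classes with strongly sublinear separators. For general graphs, Bansal et al. (2017) give a bicriteria $O(\log n\log\log n)$-approximation for edge deletion to small treewidth and apply it to MAX-SAT. Gupta et al. (2019) give an $O(\log k)$-approximation for vertex deletion to treewidth $k$.

These results help when the whole graph is close to small treewidth. Ours needs this only for subgraphs on $3\varepsilon$ vertices, and it loses no logarithmic factor. Mehta and Reichman (2022) bound the treewidth of small subgraphs of random graphs by counting excess edges, as we do in Section 4.2. They apply this to contagion problems, where the relevant small subgraph can be computed from the input.

**Techniques.** Analyzing local search by splitting the difference of two solutions goes back to Mustafa and Ray (2010) and Chan and Har-Peled (2012); see also Har-Peled and Quanrud (2017). We add a decreasing penalty, which confines this analysis to differences of size $O(\varepsilon)$.

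The covering step combines four known tools:

- the duality between short disjoint paths and chains of separators (Fomin et al., 2016);
- the entropy analysis of the cut-matching game (Khandekar et al., 2007);
- the recursion of Robertson and Seymour (1995) with region growing, as in Bansal et al. (2017);
- iterative reweighting, as in Brönnimann and Goodrich (1995).

## 3 Approach

This section answers Q1. We first analyze penalized local search for an abstract family of moves. Small connected moves already give a result for bounded degree. We then build the larger family needed for Theorem 1.

### 3.1 Preliminaries

The polynomial $p$ has rational coefficients and is given as a list of monomials. It is $\lambda$-Lipschitz and supported on $G=(V,E)$, where $V=[n]$ and $n\ge2$. Algorithms receive $p$, $G$, $\lambda$ and $\hat x$, but not $\varepsilon$. Running times omit factors polynomial in the input length. In the proofs of this section we scale $p$ so that $\lambda=1$.

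We write $x\oplus T$ for $x$ with the coordinates in $T$ flipped, $\operatorname{tw}$ for treewidth, and $\log$ for $\log_2$. For a function $f$ on vertices, $f(D)=\sum_{v\in D}f(v)$.

The variables of a monomial form a clique, so they share a bag in every tree decomposition. Given a decomposition of width $w$, dynamic programming therefore maximizes $p$ in time $2^{O(w)}$.

**Definition 4 (Deletion profile).**
$$\tau_k(s)=\max_{D\subseteq V,\ |D|\le s}\ \min\bigl\{|Y|:Y\subseteq D,\ \operatorname{tw}(G[D\setminus Y])\le k\bigr\}.$$

**Example 5.** Forests have $\tau_1\equiv0$. A grid has $\tau_k(s)\le s/k$, by deleting every $k$-th row with the best offset. A disjoint union of cubic expanders on $s$ vertices each has $\tau_k(s)=\Theta(s)$ when $k=o(s)$.

We use the following standard splitting lemma (Robertson and Seymour, 1986).

**Lemma 6.** *Suppose that a graph of treewidth at most $k$ has nonnegative vertex weights of total $\omega$, and let $h\ge0$ be an integer. Deleting at most $h(k+1)$ suitable vertices leaves only components of weight at most $\omega/(h+1)$.*

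*Proof.* Root a tree decomposition. While the remaining weight exceeds $\omega/(h+1)$, take a lowest node whose subtree contains more than this much remaining weight. Delete its bag and set aside the other remaining vertices of its subtree. These form components of the required weight. Each step removes more than $\omega/(h+1)$ weight, so there are at most $h$ steps. ∎

### 3.2 Penalized Local Search

For $\mu\ge0$, define
$$F_\mu(x)=p(x)-\mu\|x-\hat x\|_1 .$$
The penalty is affine on the cube, so $F_\mu$ is also supported on $G$.

Let $\mathcal T$ be a family of subsets of $V$, called *moves*. A *search procedure* for $\mathcal T$ takes $z$ and $\mu$ and returns some $z'$ with $F_\mu(z')\ge F_\mu(z\oplus T)$ for all $T\in\mathcal T$.

> **Algorithm 1: Penalized search with accuracy $\eta\in(0,1]$.**
>
> 1. Put $z_0=\hat x$ and $\mu_j=(1-\frac1{2n})^j$. Let $j^*$ be the first index with $\mu_{j^*}\le\eta/(2n)$.
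> 2. For $j=1,\dots,j^*$, start from $z_{j-1}$. Apply the search procedure as long as it raises $F_{\mu_j}$ by more than $\mu_j/(2n)$. Call the result $z_j$.
> 3. Return the $z_j$, $0\le j\le j^*$, with the largest value of $p$.

The current penalized value starts at $p(\hat x)$, never decreases, and stays at most $p(\hat x)+n$. Each accepted step gains at least $\eta/(8n^2)$. Hence there are $O(n^3/\eta)$ calls to the search procedure.

**Lemma 7 (Penalized search).** *Let $b\ge0$ be an integer. Suppose that every $D\subseteq V$ with $|D|\le3\varepsilon$ contains a set $Y$ with $|Y|\le b$ such that all components of $G[D\setminus Y]$ belong to $\mathcal T$. Then Algorithm 1 has loss at most $\lambda(b+\eta)$.*

*Proof.* If $b\ge\varepsilon$, then $z_0$ suffices. Assume $b<\varepsilon$ and put $r=\varepsilon+b$. We claim that
$$\|z_j-\hat x\|_1\le r\quad\Longrightarrow\quad F_{\mu_j}(z_j)\ge\mathrm{OPT}-b-\mu_j\bigl(r+\tfrac12\bigr).\tag{1}$$

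Let $D$ be the set on which $z_j$ and $x^*$ differ, so that $|D|\le r+\varepsilon\le3\varepsilon$. Take $Y$ from the hypothesis, and let $T_1,T_2,\dots$ be the components of $G[D\setminus Y]$. No monomial meets two of them. Their effects therefore add:
$$F_{\mu_j}(x^*\oplus Y)-F_{\mu_j}(z_j)=\sum_i\bigl[F_{\mu_j}(z_j\oplus T_i)-F_{\mu_j}(z_j)\bigr]\le\frac{\mu_j}2 .$$
The inequality follows from the stopping rule when $j\ge1$. For $j=0$ it holds because $\hat x$ maximizes $F_1$. Since $p(x^*\oplus Y)\ge\mathrm{OPT}-b$ and $\|(x^*\oplus Y)-\hat x\|_1\le r$, this proves (1).

Suppose that every $z_j$ is within distance $r$ of $\hat x$. As $r+\frac12\le2n$, (1) gives $p(z_{j^*})\ge\mathrm{OPT}-b-\eta$.

Otherwise, let $z_{j+1}$ be the first iterate at distance at least $r+1$. Then $r+1\le n$, so $\mu_{j+1}(r+1)\ge\mu_j(r+\frac12)$. Applying (1) to $z_j$ gives
$$p(z_{j+1})\ge F_{\mu_{j+1}}(z_{j+1})+\mu_{j+1}(r+1)\ge F_{\mu_j}(z_j)+\mu_j\bigl(r+\tfrac12\bigr)\ge\mathrm{OPT}-b.\qquad∎$$

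Thus the search may leave the region where the hypothesis applies, but the penalty it pays to leave shows that it has already found a good assignment.

### 3.3 A Bounded-Degree Warm-Up

**Corollary 8.** *On graphs of bounded maximum degree, a deterministic polynomial-time algorithm has loss at most*
$$\lambda\Bigl(\tau_k(3\varepsilon)+\frac{4(k+1)\varepsilon}{\log n}\Bigr)\qquad\text{for every }k.$$

*Proof.* Let $\mathcal T$ consist of the connected sets of at most $\log n$ vertices. Each is traced by a walk of length at most $2\log n$, so they can be listed in polynomial time. Run Algorithm 1 with $\eta=1/\log n$.

Given $|D|\le3\varepsilon$, delete at most $\tau_k(3\varepsilon)$ vertices to reach treewidth at most $k$. Then apply Lemma 6 with unit weights and $h=\lfloor3\varepsilon/\log n\rfloor$. All remaining components lie in $\mathcal T$, so Lemma 7 gives the bound for $\varepsilon\ge1$. For $\varepsilon=0$, the assignment $z_0$ is optimal. ∎

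The second term is the cost of cutting $D$ into pieces small enough to enumerate. It can be far larger than $\tau_k(3\varepsilon)$. To remove it, we must search over moves that may have $n^{\Omega(1)}$ vertices.

### 3.4 Covering Sets and THAW

The definition of $\tau_k(s)$ allows a different deletion set for each $D$. The next result replaces all of them by one short list.

**Proposition 9 (Covering).** *There are an absolute constant $C$ and a deterministic algorithm with the following property. Given $G$ and integers $2\le k\le\tau\le n$ and $1\le s\le n$, the algorithm runs in time $2^{O(k\log k)}$. It either correctly reports that $\tau_k(s)>\tau$, or outputs sets $X_1,\dots,X_m\subseteq V$ with $1\le m\le n$ such that:*

1. *each $G-X_j$ comes with a tree decomposition of width $O(k\log k)$;*
2. *the frequencies $\phi(v)=|\{j:v\in X_j\}|/m$ satisfy $\phi(D)\le C\tau\log^5n$ whenever $|D|\le s$.*

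The proof is in Appendix A. It gives lengths to the vertices and finds either the list or a short subgraph of large treewidth. In the second case it doubles the lengths on that subgraph and starts again. Too many restarts would exhibit a set of at most $s$ vertices that needs more than $\tau$ deletions.

Given the list and $\eta\in(0,1]$, put
$$t=\frac{2C(k+1)\log^5n}{\eta},\qquad\mathcal T=\{T\subseteq V:\phi(T)\le t\}.$$

To search this family from $z$, try every $j$ and every $U\subseteq X_j$ with $|U|\le t$. Fix the variables of $X_j$ as in $z\oplus U$, maximize $F_\mu$ over the others by dynamic programming, and return the best result. This is a search procedure for $\mathcal T$, because $\phi(T)$ is the average of $|T\cap X_j|$ over $j$.

> **Algorithm 2: THAW with parameters $k$ and $\eta$.**
>
> 1. For all $s\in\{1,\dots,n\}$ and $\tau\in\{k,\dots,n\}$, run the algorithm of Proposition 9.
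> 2. For each list obtained, call its search procedure once with $z=\hat x$ and $\mu=0$. Also run Algorithm 1 with this procedure and accuracy $\eta/2$.
> 3. Return the best of these results and $\hat x$.

### 3.5 Deletion-Profile Guarantee

**Theorem 10.** *Let $2\le k\le n$ and $\eta\in(0,1]$. THAW is deterministic, runs in time $\exp(O(k\log^6n/\eta))$, and returns $z$ with*
$$\mathrm{OPT}-p(z)\le\lambda\cdot\min\bigl\{(1+\eta)\,\tau_k(3\varepsilon),\ \ C\log^5n\cdot\tau_k(\varepsilon)\bigr\}.$$

*Proof.* One call to the search procedure takes time $(n+1)^{t}\,2^{O(k\log k)}$, and there are $\operatorname{poly}(n/\eta)$ calls. This gives the running time. For the loss, assume $\varepsilon\ge1$ and let $S$ be the set on which $\hat x$ and $x^*$ differ.

First consider the list for $s=\varepsilon$ and $\tau=\max\{k,\tau_k(\varepsilon)\}$. If $\tau_k(\varepsilon)\le k$, then $\phi(S)\le t$. The call with $\mu=0$ then returns an optimal assignment, and both bounds hold.

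Assume from now on that $\tau_k(\varepsilon)>k$. Some $j$ has $|S\cap X_j|\le C\tau_k(\varepsilon)\log^5n$. With this $j$ and $U=\emptyset$, the same call does at least as well as $x^*\oplus(S\cap X_j)$. This proves the second bound.

Next consider the list for $s=\min\{3\varepsilon,n\}$ and $\tau=\tau_k(3\varepsilon)>k$. Given $|D|\le3\varepsilon$, delete at most $\tau$ vertices to reach treewidth at most $k$. Apply Lemma 6 with weights $\phi$ and $h=\lfloor\eta\tau/(2k+2)\rfloor$. This deletes at most $\eta\tau/2$ further vertices, and each remaining component $T$ has
$$\phi(T)\le\frac{C\tau\log^5n}{h+1}\le t.$$
By Lemma 7, the loss is at most $\tau+\eta\tau/2+\eta/2\le(1+\eta)\tau$. ∎

In the first bound, local search moves all logarithmic factors of the covering step from the loss into the running time.

**No prediction.** Since $\varepsilon\le n$ for any $\hat x$, the loss is always at most $(1+\eta)\lambda$ times the minimum number of deletions that bring $G$ to treewidth $k$. Computing a deletion set with the algorithm of Gupta et al. (2019) and fixing its variables gives the factor $O(\log k)$ instead.

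**Learned oracles.** The pseudo-dimension bound of He et al. (2026) uses only that the instance and the prediction determine the output. Their end-to-end theorem therefore holds for THAW, with the bound of Theorem 10 in place of the footprint bound.

## 4 Applications

We now determine the optimal loss on random regular graphs and then answer Q2. Both lower bounds use the same encoding.

### 4.1 MAX-2-SAT on Subdivisions

A *sparse formula* is an unweighted CNF formula with at most two literals per clause and at most four occurrences per variable. Its number of satisfied clauses is a $4$-Lipschitz quadratic polynomial. By scaling, lower bounds for sparse formulas apply to every $\lambda$.

A graph is *subcubic* if its maximum degree is at most three. A minor model of a subcubic graph contains a subdivision of it, which can be extracted in polynomial time.

**Lemma 11.** *Given a subdivision of a subcubic graph $H$ on at most $\varepsilon$ vertices of $G$, one can build in polynomial time a sparse formula supported on $G$ such that:*

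1. *the all-zero prediction has error at most $\varepsilon$;*
2. *an assignment with loss $g$ yields, in polynomial time, an independent set of $H$ whose size is within $g$ of the maximum.*

*Proof.* Add the clause $(x_v)$ for each vertex $v$ of $H$. For an edge represented by the path $v_0,\dots,v_r$, add $(\neg x_{v_i}\vee x_{v_{i+1}})$ for $0\le i\le r-2$, and add $(\neg x_{v_{r-1}}\vee\neg x_{v_r})$. Let $B$ be the number of two-literal clauses.

An independent set $I$ gives an assignment of value $B+|I|$: copy $x_{v_0}$ along the interior of each path. Conversely, if both ends of a path are true, some clause on it fails. Discarding one end of each such path turns an assignment of value $B+a$ into an independent set of size at least $a$. This proves (2). Variables outside the subdivision may be set to zero, which proves (1). ∎

### 4.2 Random Regular Graphs

**Theorem 12.** *Fix $\Delta\ge3$. Let $G$ be a uniformly random $\Delta$-regular graph on an even number $n$ of vertices.*

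1. *With probability $1-o(1)$, the algorithm of Corollary 8 has loss $O(\lambda\varepsilon/\log(2n/\varepsilon))$ for all $\lambda$-Lipschitz objectives supported on $G$ and all predictions with error $\varepsilon\ge1$.*
2. *There is $c>0$ with the following property. Let $\delta>0$, and let $\varepsilon(n)\in[n^\delta,n]$ be an integer computable in time $\operatorname{poly}(n)$. Suppose that, for all large $n$, with probability at least $1/2$ over $G$, a polynomial-time algorithm has loss at most $c\varepsilon/\log n$ on all sparse formulas supported on $G$ with prediction error at most $\varepsilon$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

Call $G$ a *$\gamma$-expander* if every set $U$ of at most $n/2$ vertices has at least $\gamma|U|$ neighbors outside $U$. The lower bound uses an embedding argument of Krivelevich and Nenadov (see Krivelevich, 2019). Appendix B proves the form we need.

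**Lemma 13.** *For each $\gamma\in(0,1]$ there is $C_\gamma$ with the following property. Let $G$ be a $\gamma$-expander, and let $H$ be a subcubic graph on $N$ vertices with $C_\gamma N\log n\le n$. Then a subdivision of $H$ on at most $C_\gamma N\log n$ vertices of $G$ can be found in polynomial time.*

*Proof of Theorem 12.* (1) Use the configuration model, which gives a simple graph with probability bounded away from zero. Let $s\le n/4$. If an $s$-set spans at least $s+j$ edges, choose one half-edge from each of $s+j$ such edges. There are at most $2^{\Delta s}$ choices. When the partners are exposed in turn, each lands in the set with probability at most $2s/n$. The expected number of such sets is therefore at most
$$\Bigl(\frac{en}s\Bigr)^s2^{\Delta s}\Bigl(\frac{2s}n\Bigr)^{s+j}\le e^{(\Delta+2)s}\Bigl(\frac{2s}n\Bigr)^j.$$

Put $a=2(\Delta+3)$ and $j=\lfloor as/\ln\frac n{2s}\rfloor+1$. Then $(2s/n)^{j/2}$ is at most both $e^{-(\Delta+3)s}$ and $\sqrt{2s/n}$. The expectation is thus at most $e^{-s}\sqrt{2s/n}$, which sums over $s$ to $o(1)$. So with probability $1-o(1)$, every set of $s\le n/4$ vertices spans at most $s+as/\ln\frac n{2s}$ edges.

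Apply this bound to each component of $G[D]$, where $|D|\le s\le n/4$. In each component, keep a spanning tree and at most one more edge, and delete an endpoint of every other edge. What remains has treewidth at most two. Hence
$$\tau_2(s)\le \frac{as}{\ln(n/(2s))}.$$
Corollary 8 now gives the claim for $\varepsilon\le n/12$. For larger $\varepsilon$, the loss $\lambda\varepsilon$ of the prediction itself suffices.

(2) With probability $1-o(1)$, $G$ is a $\gamma$-expander for some constant $\gamma>0$ (Bollobás, 1988). Maximum independent set is APX-hard on subcubic graphs (Alimonti and Kann, 2000), where the optimum is at least a quarter of the vertices. So for some $\eta_0>0$, it is NP-hard to approximate within additive error $\eta_0N_0$ on subcubic graphs $H_0$ with $N_0$ vertices.

Given $H_0$, choose $n$ polynomial in $N_0$ so that $N=\lfloor\varepsilon/(C_\gamma\log n)\rfloor\ge N_0$. Let $H$ consist of $\lfloor N/N_0\rfloor$ disjoint copies of $H_0$. Then $|V(H)|\ge\varepsilon/(4C_\gamma\log n)$.

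Sample $G$, apply Lemmas 13 and 11, and run the assumed algorithm. With $c=\eta_0/(4C_\gamma)$, its loss is at most $\eta_0|V(H)|$ with probability at least $1/2-o(1)$. In that event some copy of $H_0$ is solved within $\eta_0N_0$. Repetition amplifies the success probability. ∎

This example also shows why the covering step alone is not enough. Every set whose deletion leaves an expander with treewidth $o(n)$ has size $\Omega(n)$. For any list of such sets, some $\varepsilon$ vertices have total frequency $\Omega(\varepsilon)$. The factor $\log n$ in Theorem 12 comes from local search.

### 4.3 Optimality on Every Graph

The next lower bound concerns one fixed graph, so we state it for circuits. We use two theorems of Chekuri and Chuzhoy.

- **Disjoint subgraphs (2013).** A graph of treewidth $t$ contains $h$ vertex-disjoint subgraphs of treewidth at least $r$ whenever $hr^2\le t/\operatorname{polylog}t$, for a fixed polylogarithmic function.
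- **Grid minors (2016).** A graph of treewidth $t$ has a square grid minor of side $t^{\Omega(1)}$.

**Proposition 14.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $G$ be any graph, let $k\ge C_0$, and suppose $\tau_k(\varepsilon)>0$. Suppose a circuit of size $M$ has loss less than*
$$\frac{\tau_k(\varepsilon)}{k^2\log^{C_0}n}$$
*on every sparse formula supported on $G$ for which the all-zero prediction has error at most $\varepsilon$. Then SAT on inputs of length $\lfloor k^{c_0}\rfloor$ has a circuit of size $M+n^{O(1)}$.*

*Proof.* Let $D$ attain $\tau_k(\varepsilon)$. Let $\nu\ge1$ be the maximum number of vertex-disjoint subgraphs of $G[D]$ with treewidth greater than $k$.

We first bound $\nu$ from below. Suppose the corresponding maximum for a subgraph of $G[D]$ is $\nu'\ge1$. By the first theorem, this subgraph has treewidth at most $\nu'k^2\operatorname{polylog}n$. By Lemma 6, deleting $\nu'k^2\operatorname{polylog}n$ vertices splits it into components of at most half its size.

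Starting from $G[D]$, do this in rounds to all components of treewidth greater than $k$. In each round the values $\nu'$ sum to at most $\nu$, and there are at most $\log n$ rounds. Thus $\tau_k(\varepsilon)\le\nu k^2\log^{C_0}n$, and the circuit has loss less than $\nu$.

By the second theorem, each of the $\nu$ subgraphs has a grid minor of side $k^{\Omega(1)}$. We hard-wire these minor models. Independent set is NP-complete on planar subcubic graphs (Garey and Johnson, 1977). A subdivision of such a graph can be laid out in polynomial time in a grid of polynomial side (Valiant, 1981). So for small $c_0$, a SAT input of length $\lfloor k^{c_0}\rfloor$ reduces to a graph $H_0$ that we can embed as a subdivision in each of the $\nu$ subgraphs.

Apply Lemma 11 to these $\nu$ disjoint copies, which lie inside $D$. Loss less than $\nu$ gives a maximum independent set in at least one copy. This decides the SAT input. ∎

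**Theorem 15 (Optimal loss on every graph).** *Assume that for some $a>0$ and all large $N$, SAT on inputs of length $N$ requires circuits of size $2^{N^a}$. Let $G_n$ be any sequence of $n$-vertex graphs, let $1\le\varepsilon_n\le n$ be integers, and let $\Lambda_n\ge0$. For predictions with error at most $\varepsilon_n$, the following statements about all large $n$ are equivalent.*

1. *A deterministic quasi-polynomial-time algorithm has loss at most $\lambda\Lambda_n\operatorname{polylog}n$ on all $\lambda$-Lipschitz objectives supported on $G_n$.*
2. *Circuits of quasi-polynomial size have loss at most $\Lambda_n\operatorname{polylog}n$ on all sparse formulas supported on $G_n$.*
3. *The graph $G_n$ satisfies $\tau_k(\varepsilon_n)\le\Lambda_n\operatorname{polylog}n$ for some $k\le\operatorname{polylog}n$.*

*Proof.* Since $\tau_k$ is nonincreasing in $k$, we may take $k$ in (3) to be a fixed power of $\lceil\log n\rceil$. The second bound of Theorem 10 then gives (1). Statement (1) implies (2) by simulating the algorithm with circuits.

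Assume (2), with circuits of size $M=\exp(\operatorname{polylog}n)$. Let $k$ be a power of $\lceil\log n\rceil$ so large that SAT on inputs of length $\lfloor k^{c_0}\rfloor$ has no circuit of size $M+n^{O(1)}$. By Proposition 14, either $\tau_k(\varepsilon_n)=0$, or the circuits lose at least $\tau_k(\varepsilon_n)/(k^2\log^{C_0}n)$ on some input. Both cases give (3). ∎

## 5 Concluding Remarks

The cost of $\varepsilon$ prediction errors is determined by how far the subinstances on $O(\varepsilon)$ variables are from small treewidth. This holds on every graph up to polylogarithmic factors, and on random regular graphs up to a constant in the stated range.

Three gaps remain. First, the characterization for general graphs concerns quasi-polynomial time, and we do not have its polynomial-time analogue. Second, on random regular graphs with $\varepsilon=n^{1-o(1)}$, we only place the loss between $\Omega(\lambda\varepsilon/\log n)$ and $O(\lambda\varepsilon/\log(2n/\varepsilon))$. Third, our bounds use one Lipschitz constant for all variables. The footprint bound of LEAP can be better when a few variables have very high degree. One can run both algorithms and keep the better output, but the optimal loss with a separate weight for each variable is open.

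## Appendix

Appendix A proves the covering proposition. Appendix B proves the embedding lemma.

## A Omitted Material for the Covering Step

Fix $k\ge2$. Let $w=O(k\log k)$ be a positive multiple of $48$ with
$$384(2k+1)\ln w\le w/192.\tag{2}$$
Vertices have positive integer *lengths* $\ell(v)$, and $L\le n$ is a positive integer. An *obstruction* is a vertex set $J$ with
$$\operatorname{tw}(G[J])>2k\qquad\text{and}\qquad\ell(J)\le32Lw\ln w.$$

### A.1 A Chain of Separators or an Obstruction

**Lemma 16.** *Let $R$ and $W$ be disjoint vertex sets with $|W|=w$, and suppose $\ell(v)\le L/12$ on $R\cup W$. In time $2^{O(w)}$ one can find either an obstruction or partitions*
$$R\cup W=A_i\sqcup P_i\sqcup Q_i\sqcup B_i\qquad(i=1,\dots,L)$$
*with the following properties.*

- *(a) No edge joins $A_i$ to $B_i$.*
- *(b) $Q_i\subseteq R$, $\ |P_i|\le w/6$, and $|A_i\cap W|,\ |B_i\cap W|\le2w/3$.*
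- *(c) $|A_i\cap R|\le|R|/2$.*
- *(d) Each $v$ lies in at most $\ell(v)$ of the sets $Q_i$. If $v\in Q_i$, then $v\in A_j\cup Q_j$ for all $j\ge i$.*

*Proof.* Work in $G[R\cup W]$, and put $N=4L$ and $q=w/48$. We maintain a multigraph $\mathcal M$ on $W$, initially empty, whose edges are represented by paths. Call a partition $W=W_0\sqcup W_1$ *thin* if both sides have size at most $2w/3$ and at most $q/4$ edges of $\mathcal M$ cross it.

**One round.** Find a thin partition by enumeration, if there is one. Compute a family $\mathcal P$ of vertex-disjoint $W_0$–$W_1$ paths that maximizes $\sum_{P\in\mathcal P}(N-\ell(P))$. This is a minimum-cost circulation problem with unit vertex capacities, vertex costs $\ell$, and an uncapacitated return arc of cost $-N$. An integral optimal dual solution gives $y:R\cup W\to\mathbb Z_{\ge0}$ with
$$\sum_v y(v)=\sum_{P\in\mathcal P}(N-\ell(P)),\qquad(\ell+y)(P)\ge N\ \text{ for every $W_0$–$W_1$ path }P.$$
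If $\sum_vy(v)\ge qN$, then at least $q$ paths of $\mathcal P$ have length less than $N$. Add exactly $q$ of them to $\mathcal M$, where they form a matching across the partition, and begin a new round.

**A small dual solution gives the partitions.** Suppose instead that $\sum_vy(v)<qN$. Let $\rho(v)$ be the least $(\ell+y)$-length of a path from $W_0$ to $v$, counting all its vertices, or $\infty$ if there is none. Put
$$\alpha_v=\min\{N,\rho(v)-\ell(v)-y(v)\},\qquad\beta_v=\min\{N,\rho(v)\}.$$
Then $\alpha_v=0$ on $W_0$ and $\beta_v=N$ on $W_1$. Also $0\le\beta_v-\alpha_v\le\ell(v)+y(v)$, and $\alpha_u\le\beta_v$ whenever $u$ and $v$ are adjacent.

For $1\le i\le N$, let $A_i=\{v:\beta_v<i\}$ and $B_i=\{v:\alpha_v\ge i\}$. These sets satisfy (a), with $A_i\cap W\subseteq W_0$ and $B_i\cap W\subseteq W_1$.

The sets $A_{2L}$ and $B_{2L+1}$ are disjoint, so one of them contains at most half of $R$. We may assume it is $A_{2L}$. Otherwise, exchange $W_0$ with $W_1$ and replace $(\alpha_v,\beta_v)$ by $(N-\beta_v,N-\alpha_v)$, which preserves the properties above. Hence (c) holds for $i\le2L$.

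Let $Q_i$ consist of the vertices $v\in R$ with $\max\{\alpha_v,\beta_v-\ell(v)\}<i\le\beta_v$. Let $P_i$ consist of the remaining vertices outside $A_i\cup B_i$. Then (d) holds. A vertex of $R$ lies in at most $y(v)$ of the sets $P_i$, and a vertex of $W$ lies in at most $y(v)+\ell(v)$. Therefore
$$\sum_i|P_i|\le qN+wL/12=wL/6.$$
So at least $L$ of the first $2L$ indices have $|P_i|\le w/6$. Keep $L$ of them, in order.

**There are few rounds.** Give each $u\in W$ a probability distribution $\pi_u$ on $W$, initially concentrated at $u$. When an edge $uv$ is added to $\mathcal M$, replace $\pi_u$ and $\pi_v$ by their average. The sum of the entropies, in natural logarithms, never decreases and is at most $w\ln w$.

For a fixed partition, consider
$$\sum_{u\in W_0}\pi_u(W_1)+\sum_{v\in W_1}\pi_v(W_0).$$
This quantity starts at zero. An edge within one side leaves it unchanged, and a crossing edge raises it by at most one. It is therefore at most $q/4$ for the thin partition of the current round.

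Hence at least $q/2$ of the $q$ new edges $uv$ have $\pi_u(W_1)+\pi_v(W_0)\le1/2$. For such an edge, $\pi_u$ and $\pi_v$ each have total variation distance at least $1/4$ from their average $\bar\pi$. By Pinsker's inequality, the entropy gain is
$$\mathrm{KL}(\pi_u\|\bar\pi)+\mathrm{KL}(\pi_v\|\bar\pi)\ge1/4 .$$
Each round that adds paths thus gains at least $q/8=w/384$. There are at most $384\ln w$ such rounds.

**No thin partition gives an obstruction.** Suppose no thin partition remains. Let $J$ be the union of the vertex sets of the stored paths. Then $\ell(J)\le384\ln w\cdot qN=32Lw\ln w$.

Suppose $\operatorname{tw}(G[J])\le2k$. Add the vertices of $W\setminus J$ to $G[J]$ as isolated vertices. By Lemma 6, deleting some set $Z$ of at most $2k+1$ vertices leaves at most $w/2$ vertices of $W$ in each component.

Group these components and the single vertices of $Z$ into two sides, each with at most $2w/3$ vertices of $W$. To do so, add them to one side in decreasing order of weight until it holds at least $w/3$ vertices of $W$. The path of every crossing edge of $\mathcal M$ meets $Z$, and each vertex lies on at most one path per round. By (2), at most $w/192=q/4$ edges cross. This partition is thin, a contradiction. Hence $J$ is an obstruction. ∎

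### A.2 From Chains to a List of Deletion Sets

**Lemma 17.** *In time $2^{O(w)}$ one can find either an obstruction or sets $X_1,\dots,X_L\subseteq V$ such that:*

1. *each $G-X_j$ comes with a tree decomposition of width less than $2w$;*
2. *each $v$ lies in $O(\ell(v)\log^2n)$ of the sets.*

*Proof.* We stop as soon as Lemma 16 returns an obstruction, so assume that it never does.

**One cheap set.** Given costs $c(v)>0$, write $\operatorname{vol}(U)=\sum_{v\in U}c(v)\ell(v)$. We construct a set $X$ that satisfies (1) and
$$c(X)\le\frac{O(\log^2n)}L\operatorname{vol}(V).\tag{3}$$

First put into $X$ all vertices with $\ell(v)>L/12$, at cost at most $12\operatorname{vol}(V)/L$. Then run the following recursion on $(V\setminus X,\emptyset)$. A call receives disjoint sets $(R,W)$ with $|W|<w$. It adds part of $R$ to $X$ and returns a tree decomposition of $G[(R\cup W)\setminus X]$ whose root bag contains $W$.

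If $|R\cup W|\le w$, return a single bag. Otherwise, move vertices from $R$ to $W$ until $|W|=w$, and apply Lemma 16. Choose the index $i$ that minimizes $c(Q_i)/\Gamma_i$, where
$$\Gamma_i=\operatorname{vol}\bigl(R\cap(A_i\cup Q_i)\bigr)+\frac{\operatorname{vol}(V)}{n-1}.$$
Add $Q_i$ to $X$ and recurse on
$$\bigl(A_i\cap R,\ (A_i\cap W)\cup P_i\bigr)\qquad\text{and}\qquad\bigl(B_i\cap R,\ (B_i\cap W)\cup P_i\bigr).$$
By (b), the second set in each pair has size at most $5w/6$. Attach both decompositions to a new root bag $W\cup P_i$. By (a) and $Q_i\subseteq R$, the result is a valid decomposition, and its bags have size at most $7w/6$. Each splitting call moves at least one vertex out of $R$ permanently, so there are at most $n$ such calls.

We claim that the chosen index satisfies $c(Q_i)\le(\ln n/L)\,\Gamma_i$. Put $\theta=n^{-1/L}$. If $i_0$ is the first index with $v\in Q_{i_0}$, then (d) gives
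$$\sum_{i:\,v\in Q_i}\theta^i\le\ell(v)\theta^{i_0}=\ell(v)(1-\theta)\Bigl(\sum_{i=i_0}^L\theta^i+\frac1{n-1}\sum_{i=1}^L\theta^i\Bigr).$$
Also $v\in R\cap(A_i\cup Q_i)$ for all $i\ge i_0$. Multiplying by $c(v)$ and summing over $v$ yields
$$\sum_i\theta^ic(Q_i)\le(1-\theta)\sum_i\theta^i\,\Gamma_i .$$
Since $1-\theta\le\ln n/L$, the claim follows.

Whenever a vertex lies in $R\cap(A_i\cup Q_i)$ for the chosen index, it is either deleted or passed to a call whose set $R$ is at most half as large. This happens at most $1+\log n$ times. The chosen values $\Gamma_i$ therefore sum over all calls to at most $(3+\log n)\operatorname{vol}(V)$. This proves (3).

**The list.** Construct $X_1,\dots,X_L$ in turn. If $v$ lies in $a(v)$ of the earlier sets, give it the cost
$$c(v)=\frac1{\ell(v)}\Bigl(1+\frac1{\ell(v)}\Bigr)^{a(v)}.$$
Initially $\operatorname{vol}(V)=n$. Recording a new set $X_j$ increases $\operatorname{vol}(V)$ by exactly $c(X_j)$. By (3), the final volume is at most $n\exp(O(\log^2n))$. It is also at least $(1+1/\ell(v))^{a(v)}\ge2^{a(v)/\ell(v)}$ for every $v$. Hence $a(v)=O(\ell(v)\log^2n)$. ∎

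### A.3 Proof of Proposition 9

Put
$$K=\Bigl\lceil\frac\tau k\log(2n)\Bigr\rceil,\qquad L=\Bigl\lfloor\frac s{32Kw\ln w}\Bigr\rfloor .$$
Since $k\le\tau\le n$, we have $Kw\ln w=O(\tau\log^3n)$. If $L=0$, then $s=O(\tau\log^3n)$, and the single set $X_1=V$ suffices.

Assume $L\ge1$, and start with $\ell\equiv1$. Run the algorithm of Lemma 17. If it returns an obstruction $J$, double the lengths on $J$ and run it again. Each obstruction has length at most $s/K$ at the time it is found.

**After $K$ obstructions, report that $\tau_k(s)>\tau$.** To see that this is correct, let $D$ be their union, so that $|D|\le s$. Suppose that deleting a set $Y$ of at most $\tau$ vertices brings $G[D]$ to treewidth at most $k$. Each obstruction has treewidth greater than $2k$, so it contains at least $k+1$ vertices of $Y$.

On the other hand, a vertex lies in at most $\log(2n)$ obstructions, because its length doubles each time and no obstruction has length above $n$. Therefore
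$$K(k+1)\le\tau\log(2n)\le Kk,$$
a contradiction.

**Otherwise, output the list.** In this case Lemma 17 returns $X_1,\dots,X_L$ after fewer than $K$ doublings. These have added at most $s$ to the total length. Every $D$ with $|D|\le s$ thus has $\ell(D)\le2s$, and
$$\phi(D)=O\Bigl(\frac{s\log^2n}L\Bigr)=O(Kw\ln w\cdot\log^2n)=O(\tau\log^5n).\qquad∎$$

## B Omitted Material for Random Regular Graphs

*Proof of Lemma 13.* Put $\xi=\gamma/20$. We maintain a partition $V=A\sqcup B\sqcup Z$, starting with $Z=V$, subject to two invariants.

- The set $B$ is the union of the branch sets of a minor model of an induced subgraph of $H$. Each branch set has $O(\log n/\xi)$ vertices, so $|B|\le\xi n$ if $C_\gamma$ is large enough.
- The set $A$ has at most $\xi|A|$ neighbors in $Z$.

While $|A|<n/4$ and some vertex $u$ of $H$ has no branch set, consider the at most three branch sets of its neighbors. If one of them has no neighbor in $Z$, move it to $A$ and start the next iteration.

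Otherwise, choose a neighbor in $Z$ for each of them, or any one vertex of $Z$ if there are no such branch sets. Grow balls in $G[Z]$ around the chosen vertices. If some ball $U$ with $|U|\le|Z|/2$ has fewer than $\xi|U|$ neighbors in $Z\setminus U$, move $U$ to $A$.

If there is no such ball, then the balls of radius $O(\log n/\xi)$ each contain more than half of $Z$, so they intersect pairwise. The chosen vertices then lie in a connected subset of $Z$ of size $O(\log n/\xi)$. Make this subset the branch set of $u$.

Each iteration preserves the invariants. It either enlarges $A$, or enlarges $B$ and leaves $A$ unchanged. Thus there are $O(n^2)$ iterations.

Suppose the process stops with $|A|\ge n/4$. Then $|A|\le3n/4$, and $A$ has at most $2\xi n=\gamma n/10$ outside neighbors. If $|A|\le n/2$, this contradicts expansion. If $|A|>n/2$, consider the vertices that are neither in $A$ nor adjacent to it. They number between $3n/20$ and $n/2$, and they have at most $\gamma n/10$ outside neighbors. This again contradicts expansion.

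The process therefore ends with a minor model of $H$ on at most $C_\gamma N\log n$ vertices. As $H$ is subcubic, this model contains a subdivision of $H$. ∎
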